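# IMAGE DENOISING ON A GRID: THE EXACT WIDTH OF THE BAND OF INSENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polzehl and Spokoiny (2003) showed that the value of a noisy image at a grid point can be recovered at a distance from the edge much smaller than the grid step, and they found the order of this distance. We find its exact asymptotics for a boundary fragment with two known grey levels. Let $n$ be the number of pixels, $b$ the contrast and $\sigma$ the Gaussian noise level, and let the edge have Hölder smoothness $\gamma\in(1,2]$ with constant $P$. If the error probability $\alpha$ tends to zero and $\log(1/\alpha)=n^{o(1)}$, the minimax distance is asymptotic to
$$\frac{\gamma+1}{4\gamma}\,P^{1/(\gamma+1)}\Big(\frac{16\sigma^2\log(1/\alpha)}{b^2n}\Big)^{\gamma/(\gamma+1)}.$$
When also $\log(1/\alpha)/\log\log n\to\infty$, adaptation to $\gamma$ and $P$ costs exactly half of the sample. Simultaneous recovery of all interior pixels outside a band has a sharp threshold. At $\alpha=1/n$, badly approximable slopes are strictly easier than the worst case, while almost every slope is least favourable along a subsequence of grids. Finally, the grid is better than a uniform random design above a critical ratio $b/\sigma$ and worse below it. For $\gamma=2$ this ratio is about $3.3$.

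*Key words and phrases.* Edge estimation, gridded design, exact constant, pointwise adaptation, geometry of numbers.

## 1. Introduction

The pixels that are hardest to denoise are those next to an edge. Every procedure has a band around the edge inside which its decisions are unreliable. Polzehl and Spokoiny (2003), cited below as PS, call it the *band of insensitivity*.

Korostelev and Tsybakov (1993) showed that under a random design an edge of smoothness $\gamma$ can be located to within $(n^{-1}\log n)^{\gamma/(\gamma+1)}$. On a grid, the edge can be located in the worst case only to within the grid step. Global losses for gridded data were studied by Hall and Raimondo (1998) and Donoho (1999). PS found that the random design rate returns for $1<\gamma\le2$ if one asks only for the image values at grid points. They also proved a lower bound with an unspecified constant, and observed that rational slopes are much easier than the worst case.

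Because the two rates agree, they cannot tell us whether a grid is better or worse than a random design. Nor do they show which orientations are the hard ones, or what adaptation costs. These questions depend on the exact width of the band, which we determine here.

Exact constants are known for regression in the sup-norm [Korostelev (1993), Donoho (1994)], for large deviation risks [Korostelev (1996)] and for monotone boundaries under random sampling [Korostelev, Simar and Tsybakov (1995)]. We know of none for edges on a grid. Such constants usually come from a variational problem that has an explicit solution only for special smoothness indices. On a grid the area between two edges is replaced by a count of lattice points, and the resulting problem can be solved for every $\gamma\in(1,2]$.

We consider the model
$$Y_i=f_g(X_i)+\xi_i,\qquad f_g(x)=b\,\mathbf 1\big(x_2\le g(x_1)\big),\qquad i=1,\dots,n .$$
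Here $n=N^2$, $\delta=1/N$, and the $X_i$ are the points of $\delta\mathbb Z^2\cap(0,1]^2$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$, and $b,\sigma>0$ are fixed and known. The edge belongs to the class $\Sigma(\gamma,P)$, $1<\gamma\le2$, of functions on $[0,1]$ with
$$|g'|\le1,\qquad |g'(y)-g'(\tilde y)|\le P|y-\tilde y|^{\gamma-1}.$$
Up to the value of $b$ and the bound on the slope, this is the setting of the lower bound in PS.

Let $x^0$ be a design point in $Q=[1/4,3/4]^2$, and put $d_g(x)=g(x_1)-x_2$. An estimator $\hat f(x^0)\in\{0,b\}$ *has band $\psi$* on a class of edges if
$$\mathbf P_g\big(\hat f(x^0)\ne f_g(x^0)\big)\le\alpha_n\quad\text{for every $g$ in the class with } |d_g(x^0)|\ge\psi .$$
Let $\psi_n$ be the infimum of the bands of all estimators on $\Sigma(\gamma,P)$. We write
$$I=\frac{b^2}{8\sigma^2},\qquad K_n=\frac{\log(1/\alpha_n)}{I},\qquad w_n(K)=\frac{\gamma+1}{4\gamma}P^{1/(\gamma+1)}\Big(\frac{2K}{n}\Big)^{\gamma/(\gamma+1)} .$$
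Throughout we assume that $K_n\to\infty$ and $K_n=n^{o(1)}$. Asymptotically, $K_n$ is the number of pixels needed to distinguish the two grey levels with error $\alpha_n$.

Section 2 describes the estimator and Section 3 gives the main result. Section 4 treats adaptation, the whole image, orientation and design. Section 5 lists open problems, and all proofs are in Section 6.

## 2. Estimation procedure

Let $\mathcal H$ be the class of functions on $\mathbb R$ with $|G'(u)-G'(\tilde u)|\le|u-\tilde u|^{\gamma-1}$, and put $R=\frac12(4\gamma)^{1/\gamma}\le2$. Let $\mathcal C$ consist of the concave $\phi\in\mathcal H$ with $\phi(0)=1$ and $\phi'(0)=0$.

The procedure has one parameter $K$. Set
$$\psi=w_n(K),\qquad h=(\psi/P)^{1/\gamma},\qquad \eta=K^{-1/2}.$$
The members of $\mathcal C$ are $2$-Lipschitz on $[-R,R]$. Hence there is an $\eta$-net $\mathcal C_\eta\subset\mathcal C$ for the sup-norm on $[-R,R]$ with $\log\#\mathcal C_\eta=O(\sqrt K)$, uniformly in $\gamma$.

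A *shape* is a member of $\mathcal C_\eta$ or the constant function $5$. The constant shape serves the pixels far from the edge. A *window* is a set
$$U_{\phi,z}=\{t\in\mathbb R^2:\ |t_1|<Rh,\ \ t_2<zt_1+\psi\phi(t_1/h)\},$$
where $\phi$ is a shape and $|z|\le1$.

Let $\bar Y(V)$ be the mean of the observations at the design points of $x^0+V$. Define
$$\tilde f(x^0)=\max_U\min_{\tilde U}\bar Y\big(U\cap(-\tilde U)\big),\qquad \hat f(x^0)=b\,\mathbf 1\big(\tilde f(x^0)>b/2\big),\tag{2.1}$$
where $U$ and $\tilde U$ run over all windows.

Testing on intersections of windows is taken from PS. The max–min form is that of isotonic regression [Robertson, Wright and Dykstra (1988)]. The windows are curved because their shape affects the constant.

## 3. The exact width

**THEOREM 3.1.** *For every $\gamma\in(1,2]$ and $P>0$,*
$$\psi_n=(1+o(1))\,w_n(K_n).$$
*For each $\varepsilon>0$, the estimator (2.1) with $K=(1+\varepsilon)K_n$ has band $(1+\eta)w_n(K)$ on $\Sigma(\gamma,P)$ when $n$ is large.*

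**DISCUSSION.** The least favourable edges are two translates of an S-shaped curve. They cross one row of grid points of slope $1/q$, with $q\asymp\delta/\psi_n$, and then flatten out just before the neighbouring rows. The two images therefore differ on a single row.

The upper bound must show that no other configuration is worse. Van der Corput's (1936) extension of Minkowski's theorem guarantees only about half as many lattice points in a symmetric convex set as its area predicts, which is too weak here. Lemma 6.1 gives a bound that depends on the set and is asymptotically attained by the S-shaped curves. For discs, extremal lattices of this degenerate kind occur in eigenvalue optimization on flat tori; see Kao, Lai and Osting (2017) and Lagacé (2020).

## 4. Adaptation, the whole image, orientation and design

### 4.1. Unknown smoothness

**THEOREM 4.1.**

(i) *If $K_n/\log\log n\to\infty$, there is an estimator not depending on $\gamma$ or $P$ that has band $(1+o(1))w_n(2K_n)$ on every class $\Sigma(\gamma,P)$.*

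(ii) *Fix $\gamma$, $P$ and $c<1$. Suppose an estimator has band $\rho_n=o(w_n(K_n))$ on the class of straight edges with $|g'|\le1$. Then for large $n$ it does not have band $c\,w_n(2K_n)$ on $\Sigma(\gamma,P)$.*

The assumption in (ii) holds for any estimator that attains the optimal rate for some smoothness in $(\gamma,2]$. Adaptation thus replaces $n$ by $n/2$.

### 4.2. Recovery of the whole image

PS stress that even one misclassified pixel is visible. Let $\mathcal E(\psi)$ be the event that some design point $x\in Q$ with $|d_g(x)|\ge\psi$ is misclassified. Put
$$\bar\psi_n=w_n\Big(\frac{\log n}{(\gamma+1)I}\Big).$$

**THEOREM 4.2.** *As $n\to\infty$,*
$$\inf_{\hat f}\sup_{g\in\Sigma(\gamma,P)}\mathbf P_g\big(\mathcal E(c\bar\psi_n)\big)\longrightarrow\begin{cases}0,&c>1,\\ 1,&0<c<1.\end{cases}$$
*For $c>1$, the limit is attained by applying (2.1), with a suitable $K$, at every design point of $Q$.*

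### 4.3. Dependence on the orientation

Define the constants
$$T=\Big(\frac{4\gamma}{\gamma+1}\Big)^{1/\gamma},\qquad s=\frac{T^\gamma}2=\frac{2\gamma}{\gamma+1},\qquad \mu=sT,$$
$$A=\inf\Big\{2\int_{\mathbb R}|D|:\ D\in\mathcal H,\ D(0)\ge1\Big\},\qquad \kappa_\gamma=\mu/A .$$
The number $\kappa_\gamma$ compares the grid in its worst orientation with perfectly equidistributed points. Lemma 6.6 shows that
$$\kappa_\gamma\le(\gamma+1)^{-1/\gamma}\le1/\sqrt3,\qquad 0.544<\kappa_2<0.546 .$$

Let $\psi_n(z)$ be the minimax band on $\{g\in\Sigma(\gamma,P):g'(x_1^0)=z\}$. For irrational $z$, let $a_k$ be its partial quotients and $p_k/q_k$ its convergents.

**THEOREM 4.3.** *Let $\alpha_n=1/n$.*

(i) *If $z\in(0,1)$ is irrational and $a_{k+1}=o(\log q_k)$, then $\psi_n(z)\sim w_n(\kappa_\gamma K_n)$.*

(ii) *For almost every $z\in(0,1)$,*
$$\limsup_{n\to\infty}\frac{\psi_n(z)}{\psi_n}=1,\qquad\liminf_{n\to\infty}\frac{\psi_n(z)}{\psi_n}=0 .$$

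Since rational slopes are easy, one might expect the golden ratio to be the hardest slope. By (i), it is not. The proof of (ii) shows that the worst case is produced by a partial quotient of size about $K_n$. Almost every slope has such partial quotients infinitely often.

### 4.4. Grid versus random design

Let $\psi_n^{\rm r}$ be the minimax band when the design consists of $x^0$ and $n-1$ independent uniform points of the unit square. Error probabilities now include the randomness of the design.

**THEOREM 4.4.** *As $n\to\infty$,*
$$\frac{\psi_n^{\rm r}}{\psi_n}\longrightarrow\Big(\frac{\kappa_\gamma I}{1-e^{-I}}\Big)^{\gamma/(\gamma+1)} .$$

The function $I/(1-e^{-I})$ increases from $1$ to $\infty$, so there is exactly one critical contrast. The random design is better below it and the grid is better above it. For $\gamma=2$ the critical $I$ lies between $1.36$ and $1.38$, so the critical $b/\sigma$ lies between $3.29$ and $3.33$.

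The grid loses a fixed fraction of its points in an unfavourable orientation. The random design may leave the relevant region empty, and this is the dominant risk when the noise is weak. The random design half of Theorem 4.4 follows the usual optimal recovery argument and serves as a benchmark.

## 5. Conclusions and outlook

For a binary boundary fragment on a grid, the band of insensitivity has an explicit asymptotic width for all $1<\gamma\le2$. Several questions remain.

*Higher dimensions.* Lemma 6.1 is a planar statement. In higher dimensions one would have to compare lattices that degenerate along subspaces of different dimensions.

*Better designs.* We do not know whether some deterministic design has band $(1+o(1))w_n(\kappa_\gamma K_n)$ in all orientations at once.

*General images.* PS allow several regions with unknown grey levels. Our results cover two known levels only.

## 6. Proofs

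The symbol $\#V$ denotes the number of points of $\delta\mathbb Z^2$ in $V$, and $\Phi$ is the standard normal distribution function. Since $\sqrt3\le(\gamma+1)^{1/\gamma}<2$,
$$R<T\le2R/\sqrt3,\qquad 1<s\le4/3,\qquad \mu<1.54R .\tag{6.1}$$

Given $h$, $\psi$ and a slope $z$, the *local coordinates* of $x^0+t$ are
$$u=t_1/h,\qquad v=(t_2-zt_1)/\psi .$$
In these coordinates the grid is a lattice with $\lambda=nh\psi$ points per unit area. We write $[z,G]$ for the edge $v=G(u)$. If $G\in\mathcal H$, the derivative of this edge has Hölder constant at most $\psi/h^\gamma$.

Unless stated otherwise, $\psi=w_n(K)$ and $h=(\psi/P)^{1/\gamma}$, with $K\to\infty$ and $K=n^{o(1)}$. Then
$$\mu\lambda=K,\qquad h\asymp(K/n)^{1/(\gamma+1)},\qquad \psi/\delta\to0,\qquad\psi/h\to0 .\tag{6.2}$$
Consequently, for large $n$, all sets over which we average lie in the unit square, and all edges that we construct satisfy $|g'|\le1$.

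### 6.1. Proof of Theorem 3.1: upper bound

**LEMMA 6.1.** *Let $B\subset\mathbb R^2$ be open, bounded, convex and symmetric about $0$, and let $m>0$. Suppose that for each $x\in\partial B$ there is $y\in\bar B$ with $2|\det(x,y)|\ge m$. Then every lattice with $\lambda$ points per unit area has at least $k-2\sqrt k-1$ points in $B$, where $k=\lambda m$.*

*Proof.* Let $\tau x$, with $x\in\partial B$ and $\tau>0$, be a shortest nonzero lattice vector in the norm whose unit ball is $B$. Choose $y\in\bar B$ with $2|\det(x,y)|=m$. The open parallelogram $\Pi$ with vertices $\pm x,\pm y$ lies in $B$ and has area $m$. Minkowski's theorem therefore gives $\tau\le2/\sqrt k$.

The lattice lies on the lines $\det(\tau x,\cdot)=l/\lambda$, $l\in\mathbb Z$, with step $\tau x$ on each line. Put $L=\tau k/2\le\sqrt k$. For $|l|<L$, the $l$th line meets $\Pi$ in an open segment whose length is $(2/\tau)(1-|l|/L)$ steps. The segment contains at least this number, minus one, of lattice points.

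With $j=\lceil L\rceil-1$ we have
$$\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)=2j+1-\frac{j(j+1)}L\ge L,$$
because $(L-j)(L-j-1)\le0$. The total count is thus at least $2L/\tau-(2L+1)\ge k-2\sqrt k-1$. □

For $G\in\mathcal H$ and $a,w>0$,
$$\frac{G(0)-G(-a)}a-\frac{G(w)-G(0)}w=\int_0^1\big[G'(-ra)-G'(rw)\big]dr\le\frac{(a+w)^{\gamma-1}}\gamma .\tag{6.3}$$
This is a special case of Korneichuk's lemma [Korneichuk (1991)]. Taking $a=w$ gives
$$G(u)+G(-u)\ge2G(0)-2(|u|/R)^\gamma .\tag{6.4}$$

**LEMMA 6.2.** *Let $G\in\mathcal H$ be concave with $G(0)=1$. Then*
$$B=\{(u,v):\ |u|<R,\ -G(-u)<v<G(u)\}$$
*satisfies the assumptions of Lemma 6.1 with $m=\mu$.*

*Proof.* The set is open, bounded, convex and symmetric. By (6.4), $(w,G(w))\in\bar B$ for $|w|\le R$. If $x=(0,\pm1)$, take $y=(R,G(R))$, which gives $2|\det(x,y)|=2R>\mu$.

For any other $x$, apply a vertical shear, which adds a linear function to $G$. We may then assume that $x=(a,0)$ with $a>0$. It suffices to find $|w|\le R$ with $aG(w)\ge\mu/2$.

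If $a\ge\mu/2$, take $w=0$. Otherwise $a<R$, so $G(a)=0$ or $G(-a)=0$. After reflecting $u$ we may assume $G(-a)=0$. Then (6.3) gives
$$aG(w)\ge a+w-\gamma^{-1}aw(a+w)^{\gamma-1},\qquad w>0 .$$

If $a+R\ge T$, take $w=T-a\in(0,R]$. Since $aw\le T^2/4$,
$$aG(w)\ge T-\frac{T^{\gamma+1}}{4\gamma}=\frac{\gamma T}{\gamma+1}=\frac\mu2 .$$

If $a+R<T$, take $w=R$. Here $\gamma^{-1}R(a+R)^{\gamma-1}\le T^\gamma/\gamma\le2$. By (6.1),
$$aG(R)\ge R-a>2R-T>0.84R>\mu/2 .\qquad\square$$

Call $B(U)=U\cap(-U)$ the *core* of the window $U$, and put $K'=K-2\sqrt K-1$. Lemmas 6.1 and 6.2, together with (6.2), give $\#B(U)\ge K'$ for shapes in $\mathcal C_\eta$. For the constant shape the core is the rectangle $(-R,R)\times(-5,5)$ in local coordinates. Lemma 6.1 applies to it with $m=5\mu\le10R$, and so $\#B(U)\ge5K'$.

**LEMMA 6.3.** *For windows over the same vertical strip,*
$$\#\big(U\cap(-\tilde U)\big)\ge\tfrac12\big(\#B(U)+\#B(\tilde U)\big).$$
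*For windows built from different parameters, the left side is at least $\frac12\min\{\#B(U),\#B(\tilde U)\}$.*

*Proof.* By (6.4), a window contains at least one of $\pm t$ for every $t$ in its strip. Put $V=U\cap(-\tilde U)$. If $t$ lies in one core and in the strip of the other window, then one of $\pm t$ lies in $V$. If $t$ lies in both cores, then both do. For equal strips this gives
$$\mathbf 1_V(t)+\mathbf 1_V(-t)\ge\mathbf 1_{B(U)}(t)+\mathbf 1_{B(\tilde U)}(t).$$
Sum over the lattice, which is symmetric about $0$. For unequal strips, keep only the core of the narrower window. □

We say that $U$ *fits* if either $f_g=b$ on $x^0+U$ or $f_g=0$ on $x^0-U$.

**LEMMA 6.4.** *Let $g\in\Sigma(\gamma,P)$ and $z=g'(x_1^0)$. If $|d_g(x^0)|\ge(1+\eta)\psi$, then $U_{\phi,z}$ fits for some $\phi\in\mathcal C_\eta$. If $|d_g(x^0)|\ge7\psi$, then $U_{5,z}$ fits.*

*Proof.* By reflection in $x^0$ we may assume $d_g(x^0)>0$. Write the edge as $[z,G]$, extending $G$ linearly to a member of $\mathcal H$. Then $G'(0)=0$. Define $\phi_0$ by $\phi_0(0)=1$ and
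$$\phi_0'(u)=\min_{[0,u]}G'\quad(u\ge0),\qquad \phi_0'(u)=\max_{[u,0]}G'\quad(u\le0).$$
The function $\phi_0'$ is nonincreasing. Its decrease over any interval is at most the oscillation of $G'$ over that interval. Hence $\phi_0\in\mathcal C$.

Moreover $\phi_0\le G-G(0)+1\le G-\eta$, so the nearest member of $\mathcal C_\eta$ lies below $G$ on $[-R,R]$. The second claim follows from $G\ge G(0)-R^\gamma/\gamma\ge G(0)-2$ on $[-R,R]$. □

**LEMMA 6.5.** *Suppose (2.1) uses $M$ shapes, each with its own $h$ and $\psi$. If $U^*$ fits and $\#(U^*\cap(-U))\ge k_0$ for all windows $U$, then*
$$\mathbf P_g\big(\hat f(x^0)\ne f_g(x^0)\big)\le M\sum_{k\ge k_0}(k+1)e^{-Ik}.$$

*Proof.* Suppose $f_g=b$ on $x^0+U^*$. An error implies $\bar Y(U^*\cap(-U))\le b/2$ for some $U$. For a set of $k$ points this has probability $\Phi(-\sqrt{2Ik})\le e^{-Ik}$.

Fix the shape $\phi$. As $z$ increases, the part of $U^*\cap(-U_{\phi,z})$ with $t_1>0$ shrinks, the part with $t_1<0$ grows, and the part with $t_1=0$ stays the same. The set of grid points is therefore determined by the cardinalities of the first two parts. So at most $k+1$ different sets have $k$ points, and the union bound gives the claim.

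If $f_g=0$ on $x^0-U^*$, argue in the same way with the sets $U\cap(-U^*)$. □

Now take $K=(1+\varepsilon)K_n$ and let $|d_g(x^0)|\ge(1+\eta)\psi$. By Lemmas 6.3 and 6.4, Lemma 6.5 applies with $k_0=K'$ and $\log M=O(\sqrt K)$. The error probability is at most $e^{-(1+o(1))IK}$, which is below $\alpha_n$ for large $n$.

### 6.2. Proof of Theorem 3.1: lower bound

Suppose two images differ at $x^0$, and at no more than $k$ design points in all. By the Neyman–Pearson lemma, every estimator errs on one of them with probability at least
$$\Phi(-\sqrt{2Ik})=e^{-(1+o(1))Ik},\qquad k\to\infty .\tag{6.5}$$

Define the odd function $S$ by $S(0)=0$ and
$$S'(u)=\tfrac12\Big(T^{\gamma-1}+\operatorname{sgn}(T-2|u|)\,\big|T-2|u|\big|^{\gamma-1}\Big)\quad\text{for }|u|\le T,$$
with $S'=0$ elsewhere. The function $\operatorname{sgn}(y)|y|^{\gamma-1}$ has Hölder constant $2^{2-\gamma}$, so $S\in\mathcal H$. Direct calculation gives
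$$0\le S'\le T^{\gamma-1},\qquad S(T/2)=1,\qquad S'(T/2)=s/T,\qquad S(u)=s\ \text{ for }u\ge T .$$

Let $p/q$ be irreducible and assume
$$s\psi<\delta/q .\tag{6.6}$$
In local coordinates with slope $p/q$, each grid point has $v\in(\delta/q\psi)\mathbb Z$. So either $|v|>s$ or $v=0$. The points with $v=0$, which we call *the row*, have $u\in(q\delta/h)\mathbb Z$. Wherever $|G|\le s$, the image with edge $[p/q,G]$ depends on $G$ only through its sign on the row.

The two edges
$$g_\pm=[\,p/q,\ S(\cdot\pm T/2)\,]\tag{6.7}$$
have $d_{g_\pm}(x^0)=\pm\psi$. Their images differ only at the points of the row with $-T/2\le u<T/2$. There are at most $Th/(q\delta)+1$ such points.

Take $p=1$ and $q=\lceil\delta/(s\psi)\rceil-1$. Then (6.6) holds, $q\to\infty$, and by (6.2)
$$Th/(q\delta)\sim sTnh\psi=K .\tag{6.8}$$
For $K=(1-\varepsilon)K_n$, the bound (6.5) exceeds $\alpha_n$ for large $n$. Hence $\psi_n\ge w_n((1-\varepsilon)K_n)$. □

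### 6.3. Proof of Theorem 4.1

(i) Put $m=\lceil\log n\rceil^2$ and $K=2(1+\varepsilon_n)K_n$. In (2.1), use together the windows belonging to all pairs
$$\tilde\gamma\in\{1+j/m:1\le j\le m\},\qquad \tilde P\in\{j/m:1\le j\le m^2\}.$$
Their parameters $h$ and $\psi$ tend to zero uniformly, and $\log M=O(\sqrt K+\log\log n)=o(K)$.

Given $(\gamma,P)$, choose the largest $\tilde\gamma\le\gamma$ and the smallest $\tilde P\ge P$. Then $\Sigma(\gamma,P)\subset\Sigma(\tilde\gamma,\tilde P)$. The two corresponding values of $w_n(K)$ are asymptotically equal, because $(\gamma-\tilde\gamma)\log n\to0$.

By Lemma 6.4, some window fits whenever $|d_g(x^0)|\ge(1+o(1))w_n(K)$. By Lemma 6.3, Lemma 6.5 applies with $k_0=K'/2$. The error is therefore at most $\alpha_n$ if $\varepsilon_n\to0$ slowly enough.

(ii) Take $K=2(1-\varepsilon)K_n$ and $\tilde P<P$. Define $\psi$, $h$ and $q$ as in Section 6.2, with $\tilde P$ in place of $P$. Choose $\varepsilon$ and $P-\tilde P$ so small that $\psi>c\,w_n(2K_n)$. We may assume $\rho_n>0$. Put $\theta=(\rho_n/\psi)^{1/2}$, so that $\theta\to0$.

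Let $\chi$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $[-1/2,1/2]$. Set
$$G_0(u)=\theta u-\theta^2,\qquad G_1(u)=\chi(\theta u)S(u+T/2)+(1-\chi(\theta u))G_0(u).$$
The edge $[1/q,G_0]$ is straight and has $d_g(x^0)=-\rho_n$. The edge $[1/q,G_1]$ has $d_g(x^0)=\psi$.

For large $n$,
$$G_1(u)-S(u+T/2)=F(\theta u),\qquad F(y)=(1-\chi(y))(y-\theta^2-s\operatorname{sgn}y).$$
The functions $F'$ and $F''$ are bounded uniformly in $n$. Hence $G_1'$ has Hölder constant $1+O(\theta^\gamma)$, and $[1/q,G_1]\in\Sigma(\gamma,P)$ for large $n$.

For $|\theta u|\ge1/2$ the two edges coincide. For $|\theta u|\le1/2$ both $|G_0|$ and $|G_1|$ are at most $s$, and the signs of $G_0$ and $G_1$ agree when $|\theta u|\ge1/4$. The images therefore differ only on the row, for $-T/2\le u<\theta$. By (6.8), this segment contains $(1+o(1))K/2$ points.

By (6.5), the error exceeds $\alpha_n$ for one of the two edges. By assumption, that edge is not the straight one. □

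### 6.4. Proof of Theorem 4.2

*The case $c>1$.* Take $K=(1+\varepsilon)\log n/((\gamma+1)I)$, with $\varepsilon>0$ so small that $(1+\eta)\psi<c\bar\psi_n$ for large $n$.

If $|d_g(x)|\ge7\psi$, the constant shape fits, and Lemma 6.3 gives $k_0\ge3K'$. The error probability at $x$ is then at most $e^{-(3+o(1))IK}=o(1/n)$. These pixels contribute $o(1)$ in total.

Divide the set $\{x\in Q:(1+\eta)\psi\le|d_g(x)|<7\psi\}$ into $O(1/h)$ cells. In each cell, $x_1$ varies by at most $h/4$ and $d_g(x)$ varies by at most $\psi/4$. If $x$ and $x+t$ lie in one cell, then
$$|t_1|\le h/4,\qquad |t_2-g'(x_1)t_1|\le\psi/4+P|t_1|^\gamma\le\psi/2 .$$
Every $\phi\in\mathcal C$ is at least $3/4$ on $[-1/4,1/4]$. So $t$ belongs to the core of the window that Lemma 6.4 provides at $x$.

If the cell contains $m$ pixels, Lemma 6.3 therefore gives $k_0\ge\max\{m/2,K'\}$ at each of them. By Lemma 6.5, the probability of an error somewhere in the cell is at most
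$$mM\sum_{k\ge\max\{m/2,K'\}}(k+1)e^{-Ik}\le2M\sum_{k\ge K'}k(k+1)e^{-Ik}=n^{-(1+\varepsilon)/(\gamma+1)+o(1)} .$$
Since $1/h=O(n^{1/(\gamma+1)})$, the sum over all cells tends to zero.

*The case $c<1$.* Define $K$ by $\psi=w_n(K)=c\bar\psi_n$. Then $IK=(1-\varepsilon)\log n/(\gamma+1)$ for some $\varepsilon>0$. Take $q$ as in Section 6.2, and let $x^0$ be a grid point nearest to the centre of $Q$.

Choose $J\asymp1/h$ points of the row in $Q$. Their abscissae $u_1<\dots<u_J$ are to be at least $(3+2^{1/(\gamma-1)})T$ apart. For $\omega\in\{-1,1\}^J$, define $G_\omega$ by $G_\omega(-\infty)=-s$ and
$$G_\omega'(u)=\sum_{j=1}^J(-1)^{j-1}S'(u-u_j+\omega_jT/2).$$
The terms are bounded by $T^{\gamma-1}$, and their supports are at least $2^{1/(\gamma-1)}T$ apart. Hence $G_\omega\in\mathcal H$. Also $|G_\omega|\le s$ and $G_\omega(u_j)=(-1)^{j-1}\omega_j$.

Each chosen point is thus at distance $\psi$ from the edge $[1/q,G_\omega]$, and its colour determines $\omega_j$. The coordinate $\omega_j$ affects only the points of the row with $|u-u_j|\le T/2$. These blocks are disjoint, and each has $(1+o(1))K$ points.

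Under the uniform prior on $\omega$, the $J$ testing problems are independent. All of them are solved correctly with probability at most $(1-e^{-(1+o(1))IK})^J$. This tends to zero because $J=n^{1/(\gamma+1)+o(1)}$. □

### 6.5. Proofs of Theorems 4.3(i) and 4.4

**LEMMA 6.6.** *Let $\varepsilon>0$.*

(a) *There is an even, compactly supported $D\in\mathcal H$ with $D(0)\ge1$ and $2\int|D|\le A+\varepsilon$.*

(b) *There is $r\ge1$ such that $2\int_{-r}^r|D|\ge A-\varepsilon$ for all $D\in\mathcal H$ with $D(0)\ge1$.*

(c) *We have $A\ge2sR$, and $3.99\le A\le4$ when $\gamma=2$. Hence the bounds on $\kappa_\gamma$ in Section 4.3 hold.*

*Proof.* On $[u-1,u+1]$, a function $D\in\mathcal H$ stays within $1$ of its tangent at $u$. Therefore
$$|D(u)|+|D'(u)|\le C\Big(1+\int_{u-1}^{u+1}|D|\Big).\tag{6.9}$$

(a) Take a near-minimizer and replace it by its even part, which does not increase $\int|D|$. By (6.9), $D$ and $D'$ are bounded. With $\chi$ as in Section 6.3, the derivative of $D_m=D\chi(\cdot/m)$ then has Hölder constant at most $c_m=1+O(m^{1-\gamma})$. The function $D_m(c_m^{-1/\gamma}\,\cdot)$ has the required properties for large $m$.

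(b) Suppose the claim fails for every integer $r$. By (6.9) and the Arzelà–Ascoli theorem, the counterexamples have a locally uniform limit $D\in\mathcal H$ along a subsequence. It satisfies $D(0)\ge1$ and $2\int|D|\le A-\varepsilon$, which is impossible.

(c) Integrating (6.4) over $[0,R]$ gives $A\ge2sR$. Hence $\kappa_\gamma\le T/(2R)=(\gamma+1)^{-1/\gamma}$.

Now let $\gamma=2$. The even function equal to $1-u^2/2$ on $[0,1]$ and to $(2-u)_+^2/2$ on $[1,\infty)$ shows that $A\le4$.

For the lower bound, let $D$ be even. Put $y=2^{-1/4}$, $t_1=1+y$ and $t_2=1+\sqrt2\,y$. Taylor's formula gives
$$\int_0^\infty|D|\ge\int_0^{t_1}D-\int_{t_1}^{t_2}D=(2t_1-t_2)D(0)+\int_0^\infty\ell D'',$$
where $\ell(t)=(t_1-t)_+^2-\frac12(t_2-t)_+^2$. The function $\ell$ changes sign only at $t=1$, and
$$\int_0^\infty|\ell|=\tfrac16+(1-2^{-1/2})y+\tfrac13(\sqrt2-1)y^3 .$$
Since $|D''|\le1$, we obtain
$$\int_0^\infty|D|\ge\tfrac56+\tfrac23(1-2^{-1/2})y>0.9975 .$$
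Thus $A\ge3.99$. Finally, $\mu=\frac43\sqrt{8/3}=2.1773\ldots$ when $\gamma=2$. □

*A test for both theorems.* We use pairwise tests over a net, as in Birgé (1983). Work in local coordinates with slope $0$. Fix a small $\varepsilon>0$, take $r$ from Lemma 6.6(b), and put $\beta=\varepsilon/r$ and $H=2r^\gamma+A+1$.

Let $\mathcal F$ be a finite $\beta$-net, for the sup-norm on $[-r,r]$, chosen from the set $\{G\in\mathcal H:1\le G(0)\le H,\ G'(0)=0\}$. A *template* with slope $\zeta$ is a pair $(U,W)$ of subsets of the strip $|u|<r$, of one of two kinds:
$$U=\{v<\zeta u+\phi(u)-2\beta\},\qquad W=\{v>\zeta u+\phi(u)+2\beta\},\qquad\phi\in\mathcal F;$$
$$U=\{v<\zeta u+H-r^\gamma-\beta\},\qquad W=\varnothing .$$
For Theorem 4.4, use all $\zeta\in(\beta/r)\mathbb Z$ with $|\zeta|\le h/\psi$. For Theorem 4.3(i), use only $\zeta=zh/\psi$.

If $d_g(x^0)\ge\psi$, some template has $f_g=b$ on $U$ and $f_g=0$ on $W$. If $d_g(x^0)\le-\psi$, some template has $f_g=0$ on $-U$ and $f_g=b$ on $-W$. We call such a template *correct*.

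For two templates, put $V_1=U\cap(-\tilde U)$ and $V_0=W\cap(-\tilde W)$. Say that the first *beats* the second if
$$\sum_{V_1}(Y_i-b/2)>\sum_{V_0}(Y_i-b/2).$$
Output $b$ exactly when some template beats every template. Given the design, the error probability is at most
$$\sum e^{-Ik}.\tag{6.10}$$
The sum runs over all templates paired with a fixed correct one, and $k$ is the number of design points in $V_0\cup V_1$.

For two templates of the first kind, put
$$2D(u)=(\zeta-\tilde\zeta)u+\phi(u)+\tilde\phi(-u).$$
Then $D\in\mathcal H$ and $D(0)\ge1$. The area of $V_0\cup V_1$ is $\int_{-r}^r(2|D|-4\beta)_+\ge A-9\varepsilon$. If one template is of the second kind, $V_1$ has height at least $(\zeta-\tilde\zeta)u+A$, so its area is at least $A$. In all cases,
$$\operatorname{area}(V_0\cup V_1)\ge\max\big\{A-9\varepsilon,\ \tfrac12r^2|\zeta-\tilde\zeta|-C_\varepsilon\big\}.\tag{6.11}$$

*Proof of Theorem 4.4.* The counts are binomial, apart from the point $x^0$. Therefore
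$$\mathbf Ee^{-Ik}\le\exp\{-(1-n^{-1})\lambda(1-e^{-I})\operatorname{area}(V_0\cup V_1)\}.$$
By (6.11), the expectation of (6.10) is at most $\exp\{-(1+o(1))\lambda(1-e^{-I})(A-9\varepsilon)\}$.

For the lower bound, use the edges $[0,\pm D]$ with $D$ from Lemma 6.6(a). They differ on a set of area at most $A+\varepsilon$. Apply $\Phi(-\sqrt{2Ik})\ge c_\varepsilon e^{-(1+\varepsilon)Ik}$ and average over the design. The error is at least
$$\exp\{-(1+o(1))\lambda(1-e^{-(1+\varepsilon)I})(A+\varepsilon)\}.$$

Letting $\varepsilon\to0$ shows that the critical density is given by $\lambda A(1-e^{-I})=IK_n$. By (6.2),
$$\psi_n^{\rm r}\sim w_n\big(\kappa_\gamma IK_n/(1-e^{-I})\big).$$
Theorem 3.1 completes the proof. □

*Proof of Theorem 4.3(i).* Here $\lambda\asymp\log n$. Use local coordinates with slope $z$. Fix $\tau>0$ and choose $k$ with $q_k\le\tau Nh<q_{k+1}$. The vectors
$$\big(q_j/(Nh),\ (p_j-zq_j)Nh/\lambda\big),\qquad j=k-1,\ k,$$
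form a basis of the lattice. Their first coordinates are at most $\tau$. Their second coordinates are bounded in absolute value by
$$\frac{Nh}{\lambda q_k}\le\frac{a_{k+1}+1}{\tau\lambda}\longrightarrow0 .$$
Since $\tau$ is arbitrary, the lattice has a fundamental cell whose diameter tends to zero. Each fixed bounded open set therefore contains at least $\lambda(\text{area}-o(1))$ lattice points. Each fixed compact set contains at most $\lambda(\text{area}+o(1))$.

In these coordinates there are finitely many sets $V_0\cup V_1$, and they do not depend on $n$. So (6.10) is at most $e^{-(1+o(1))I\lambda(A-9\varepsilon)}$.

The edges $[z,\pm D]$, with $D$ from Lemma 6.6(a), have slope $z$ at $x_1^0$. By (6.5), they force an error of at least $e^{-(1+o(1))I\lambda(A+\varepsilon)}$. The critical density is thus given by $\lambda A=K_n$, that is, $\mu\lambda=\kappa_\gamma K_n$. □

### 6.6. Proof of Theorem 4.3(ii)

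We use two facts from Khintchine (1964), Chapter III. Under Lebesgue measure, the conditional probability of $a_{k+1}=j$ given $a_1,\dots,a_k$ is at least $1/(3j^2)$. Also, $\log q_k=O(k)$ almost everywhere.

Let $0<c_1<c_2$. The conditional probabilities of the events $c_1\le a_{k+1}/\log q_k\le c_2$ are eventually at least a constant times $1/\log q_k$, so their sum diverges almost everywhere. By Lévy's conditional Borel–Cantelli lemma, for almost every $z$ every point of $(0,\infty]$ is a limit point of $a_{k+1}/\log q_k$. Fix such a $z$, and write $p/q=p_k/q_k$.

*The upper limit.* Let $0<c<1$, and take a subsequence along which
$$a_{k+1}\sim c\,\frac{2(\gamma+1)}{(\gamma-1)I}\log q .$$
Put $K=1/(q|qz-p|)$, which lies between $a_{k+1}$ and $a_{k+1}+2$. For an $N$ to be chosen, set
$$\psi=\frac{\delta}{s(q+1)},\qquad h=\frac{s\psi}{T|z-p/q|}.$$
Then (6.6) holds. If $z>p/q$, the edges (6.7) have slope $p/q+s\psi/(Th)=z$ at $x_1^0$. If $z<p/q$, replace $u$ by $-u$ in their definition. Their images differ at no more than $Th/(q\delta)+1\le K+1$ points.

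We have $\mu nh\psi=\bar K$, where $\bar K=Kq^2/(q+1)^2$. So the Hölder condition $\psi\le Ph^\gamma$ is equivalent to $\psi\le w_n(\bar K)$, that is, to
$$\frac1{s(q+1)}\le Nw_n(\bar K)=C\bar K^{\gamma/(\gamma+1)}N^{-(\gamma-1)/(\gamma+1)} .$$
Choose the largest $N$ that satisfies this inequality. Then $\psi\sim w_n(K)$ and $\log n\sim\frac{2(\gamma+1)}{\gamma-1}\log q$. Hence $K\sim cK_n$.

By (6.5), the error is at least $n^{-c+o(1)}$, which exceeds $1/n$. Thus $\limsup\psi_n(z)/\psi_n\ge c^{\gamma/(\gamma+1)}$. Let $c\to1$ and note that $\psi_n(z)\le\psi_n$.

*The lower limit.* Take a subsequence along which $a_{k+1}/\log q\to\infty$. Fix $\varepsilon>0$ and put
$$\psi=\varepsilon w_n(K_n),\qquad h=(\psi/P)^{1/\gamma},\qquad m=\lceil K_n\rceil .$$
Let $N\ge2$ be the smallest integer with $Nh\ge4mq$. Then $Nh\asymp mq$ and $m\asymp\log q$. Also $N\psi=\lambda/(Nh)\asymp1/q$.

Consider the points $x^0+j\delta(q,p)$, $1\le j\le m$. In local coordinates with slope $z$ they satisfy
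$$|u|\le\tfrac14,\qquad |v|\le\frac{m}{a_{k+1}qN\psi}\longrightarrow0 .$$
For $|u|\le1/4$ the edge stays within $\psi/4$ of its tangent. So if $|d_g(x^0)|\ge\psi$, all these points have the colour of $x^0$. Comparing their mean with $b/2$ gives an error of at most $e^{-Im}\le1/n$.

Hence $\psi_n(z)\le\varepsilon w_n(K_n)$ for infinitely many $n$. Theorem 3.1 completes the proof. □
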